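# A Markov–Krein correspondence for means of beta-Stacy processes

Claude

*Autonomous unpublished manuscript*

## Summary

The mean of a beta-Stacy process is the exponential functional of a nonhomogeneous additive process. We extend to it the Cifarelli–Regazzini identity and the Markov–Krein correspondence, the two basic results on means of the Dirichlet process. For any fixed positive and locally Lipschitz precision function, we prove that the law of the mean determines the prior guess, among all distributions on the half-line for which the mean is almost surely finite. The same holds for the posterior law given right-censored data, provided the prior guess has mass beyond the observations. If the precision function is also nonincreasing, every generalised gamma convolution, and more generally every law of a Dirichlet mean whose total mass equals the initial precision, is the prior law of the mean for exactly one prior guess. That prior guess is the limit of an explicit recursion.

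*Some key words:* Bayesian nonparametrics; Beta-Stacy process; Cifarelli–Regazzini identity; Exponential functional; Inverse problem; Neutral-to-the-right prior; Prior elicitation.

## 1. Introduction

The exponential functional
$$
I(\xi)=\int_0^{\infty}e^{-\xi_t}\,dt
$$
is well understood when $\xi$ is a Lévy process. Its Mellin transform is known (Patie & Savov, 2018), and the range of related functionals has been studied (Behme et al., 2016); Minchev & Savov (2025) give a survey. Much less is available when the increments of $\xi$ are independent but not stationary; see Salminen & Vostrikova (2018).

The nonstationary case is the one needed in Bayesian survival analysis. If $F=1-e^{-\xi}$ is neutral to the right (Doksum, 1974), then $I(\xi)$ is the mean of $F$, that is the expected lifetime. Epifani et al. (2003) used this representation to compute the moments of the mean. For the beta-Stacy process of Walker & Muliere (1997) they approximated its density by maximum entropy.

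For the Dirichlet process much more is known. The identity of Cifarelli & Regazzini (1990) expresses a Stieltjes transform of the mean through the parameter of the process. It follows that the parameter and the law of the mean determine each other when the total mass is fixed. This is the Markov–Krein correspondence (Diaconis & Kemperman, 1996; Kerov, 1998; Lijoi & Regazzini, 2004). It allows a prior to be elicited from an opinion about the expected lifetime, which is often the opinion that an expert actually holds.

Gaffi et al. (2025) study this inverse problem for the Dirichlet, normalised stable and Pitman–Yor processes, and Dolera & Favaro (2026) give further identities for the last of these. In all three processes the atoms are independent, identically distributed and independent of their weights. Beta-Stacy processes do not have this structure in general. To our knowledge the inverse problem has remained open for them outside the Dirichlet case.

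We prove uniqueness for every prior guess with an almost surely finite random mean, the precision function being fixed, positive and locally Lipschitz. No moments or smoothness are required of the prior guess. We prove existence, for a large class of laws of the mean, when the precision is also nonincreasing. Both results rest on an evolution equation for a Stieltjes transform whose order varies with time.

Notation is set out in § 2 and the main results are stated in § 3. Section 4 contains two examples. Proofs are in the Appendix.

## 2. Beta-Stacy processes and their means

Let $F_0$ be a distribution function on $[0,\infty)$, the prior guess. Let $c$, the precision function, be measurable and bounded away from zero and infinity on bounded sets.

To treat prior and posterior together, let $y_1,\ldots,y_N>0$ be fixed observations, with $N=0$ for the prior. Each is either exact or censored, and censoring at $y$ means that the lifetime is at least $y$. We always assume that $F_0(y_i)<1$ for every $i$. Put
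$$
\alpha(ds)=c(s)F_0(ds)+\sum_{y_i\ \mathrm{exact}}\delta_{y_i}(ds),\qquad
\beta(s)=c(s)\{1-F_0(s)\}+\#\{i:y_i>s\}.
$$

The beta-Stacy survival function is $S(t)=1-F(t)=e^{-\xi_t}$, with $S(0-)=1$ and with $S(t)=0$ when $F_0(t)=1$. The process $\xi$ has independent increments. Its increment over an interval $J$ is infinitely divisible, with no drift and with Lévy density
$$
\frac{1}{1-e^{-x}}\int_J\int_0^1 e^{-x[\beta(s)+q\alpha\{s\}]}\,dq\,\alpha(ds)\qquad(x>0). \tag{1}
$$
Formula (1) includes the fixed discontinuities: at an atom $s$ of $\alpha$, the ratio $S(s)/S(s-)$ has the $\mathrm{Be}(\beta(s),\alpha\{s\})$ distribution. It also gives
$$
E\Big[\Big\{\frac{S(t)}{S(r)}\Big\}^k\Big]=\exp\Big\{-\sum_{j=0}^{k-1}\int_{(r,t]}\int_0^1\frac{dq\,\alpha(ds)}{\beta(s)+q\alpha\{s\}+j}\Big\}. \tag{2}
$$
For $N=0$ we have $E(F)=F_0$, and a constant $c$ gives the Dirichlet process.

Write $M=I(\xi)$ for the mean of $F$, and assume that $M<\infty$ almost surely. For $F_0(t)<1$, the mean of $F$ conditioned on $(t,\infty)$ is
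$$
M_t=t+\int_t^\infty \frac{S(s)}{S(t)}\,ds .
$$
Define $M_{t-}$ in the same way with $S(t-)$ in the denominator, so that $M_{0-}=M$. The variable $M_t$ is at least $t$, is nondecreasing in $t$, and is independent of $\xi$ on $[0,t]$.

Let $\tau$ be a measure on $[0,\infty)$ with total mass $\theta\in(0,\infty)$. The mean $X$ of a Dirichlet process with parameter $\tau$ is finite if and only if $\int\log(1+s)\tau(ds)<\infty$ (Feigin & Tweedie, 1989). In that case the Cifarelli–Regazzini identity states that
$$
E\{(X-z)^{-\theta}\}=\exp\Big\{-\int\log(s-z)\,\tau(ds)\Big\}, \tag{3}
$$
for $z$ nonreal or to the left of the support of $\tau$. Principal branches are used unless stated otherwise. At continuity points $x$ of $\tau$, (3) gives
$$
\tau[0,x]=\frac1\pi\lim_{y\downarrow0}\ \arg E\{(X-x-iy)^{-\theta}\}, \tag{4}
$$
where the argument is continued through the upper half-plane from the value zero on the negative axis.

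Identity (3) applies to any stretch of time on which the beta-Stacy process behaves as a Dirichlet process.

**Lemma 1.** *Let $J$ be $(r,t]$, $[r,t)$ or $\{t\}$, and let $(M',M'')$ be $(M_r,M_t)$, $(M_{r-},M_{t-})$ or $(M_{t-},M_t)$ respectively. Suppose that $\beta(s)=\alpha\{J\cap(s,\infty)\}+b$ on $J$, for a constant $b\ge0$. Then*
$$
E\{(M'-z)^{-\alpha(J)-b}\}=\exp\Big\{-\int_J\log(s-z)\,\alpha(ds)\Big\}\,E\{(M''-z)^{-b}\}.
$$
*If $b=0$, the last factor is one and $J=[r,\infty)$ is allowed.*

Let $\mathscr D_\theta$ be the set of laws of finite Dirichlet means on $[0,\infty)$ with total mass $\theta$. A generalised gamma convolution is a law on $[0,\infty)$ with Laplace transform $\exp\{-as-\int\log(1+s/x)U(dx)\}$, where $a\geq0$ and $U$ is a measure on $(0,\infty)$. Examples are the gamma, inverse gamma and lognormal laws. The next lemma restates results of Bondesson (1992); see James et al. (2008) for their connection with Dirichlet means.

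**Lemma 2.** *The set $\mathscr D_\theta$ is closed under weak convergence and contains every generalised gamma convolution. If $0<\theta'<\theta$, then $\mathscr D_\theta\subset\mathscr D_{\theta'}$.*

## 3. Main results

### 3·1. *A Cifarelli–Regazzini identity*

Throughout § 3, $c$ is positive and locally Lipschitz on $[0,\infty)$. Define
$$
G_t(z)=E\{(M_t-z)^{-\beta(t)}\},\qquad
W_{r,t}(z)=\exp\Big\{-\int_{(r,t]}\log(s-z)\,\alpha(ds)\Big\},
$$
with $G_t=1$ if $F_0(t)=1$. When $\beta(t)>0$, the function $G_t$ determines the law of $M_t$, because $G_t(-s)$ is the Laplace transform of $\lambda^{\beta(t)-1}E(e^{-\lambda M_t})/\Gamma\{\beta(t)\}$.

**Proposition 1.** *Suppose that $0\leq r<t$, that $F_0(t)<1$ and that $(r,t]$ contains no censored observation. Then, for $z\notin[r,\infty)$,*
$$
G_r(z)=W_{r,t}(z)G_t(z)+\int_r^tW_{r,s}(z)K_s(z)\{1-F_0(s)\}c'(s)\,ds, \tag{5}
$$
*where*
$$
K_s(z)=E\{(M_s-z)^{-\beta(s)}\log(M_s-z)\}
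=\int_0^\infty\{G_s(z-v)-(1+v)^{-\beta(s)}G_s(z)\}\frac{dv}{v}. \tag{6}
$$

Thus $G$ satisfies a closed linear equation, whose integral term vanishes in the Dirichlet case. A censored observation changes the order of the transform by one, and is dealt with through
$$
E\{(X-z)^{-b-1}\}=\frac1b\frac{d}{dz}E\{(X-z)^{-b}\}. \tag{7}
$$

### 3·2. *The law of the mean determines the prior guess*

**Theorem 1.** *Fix a positive, locally Lipschitz precision function and observations $y_1,\ldots,y_N$, where $N\ge0$. Let $F_1$ and $F_2$ be prior guesses on $[0,\infty)$, both smaller than one at every observation. If the two corresponding beta-Stacy means are almost surely finite and have the same law, then $F_1=F_2$.*

The idea is simplest when $N=0$ and $c$ is constant on $[0,t]$. Since $M_t\ge t$, the function $G_t$ is positive on $(0,t)$. Lemma 1 then shows that the phase of the transform of $M$ at $x\in(0,t)$ is $\pi\alpha[0,x]$, whatever happens after time $t$. We can therefore read off $F_0$ on $[0,t)$, divide out its contribution and continue, as in the layer-stripping methods used for other inverse problems.

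When $c$ varies, the integral in (5) perturbs the phase. The perturbation involves the unknown laws of the $M_s$, through the unbounded operator in (6). We show that this operator costs only a logarithm in a suitable norm. Uniqueness then follows from Osgood's lemma, as in the argument of Yudovich (1963) for the Euler equations.

### 3·3. *Priors with a prescribed law of the mean*

In this subsection $N=0$. The first result shows that, for bounded precision, the set of attainable laws is closed and the inverse map is continuous.

**Proposition 2.** *Let $c_n$ be uniformly bounded precision functions converging locally uniformly to a positive, locally Lipschitz $c$. Suppose that the prior laws of the means under $(c_n,F_n)$ converge weakly to a probability measure $\mu$ on $[0,\infty)$. Then there is exactly one prior guess $F_0$ for which the mean under $(c,F_0)$ has law $\mu$, and $F_n\to F_0$ weakly.*

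*Remark 1.* On a bounded interval the values of $c$ outside the interval are irrelevant, and moments determine laws. Hence, for given $c$, the moments computed by Epifani et al. (2003) determine the prior guess itself. Moreover, prior guesses on that interval which reproduce the first $n$ of these moments converge to it as $n\to\infty$.

Now let $c$ be nonincreasing and let $\mu\in\mathscr D_{c(0)}$. For an integer $n\geq1$, put $t_j=j/n$ for $0\le j\le n^2$, and $t_{n^2+1}=\infty$. Starting from $\mu_0=\mu$ and $b_0=c(0)$, construct a distribution $F^{(n)}$ by repeating the following steps for $j=0,1,\ldots$.

(a) Use (4) to find the measure $\tau_j$ of total mass $b_j$ whose Dirichlet mean has law $\mu_j$.

(b) Set $F^{(n)}(ds)=\tau_j(ds)/c(t_j)$ on $[t_j,t_{j+1})$. Stop if $\tau_j[t_{j+1},\infty)=0$.

(c) Let $\mu_{j+1}$ be the law of the Dirichlet mean whose parameter is the restriction of $\tau_j$ to $[t_{j+1},\infty)$. Put $b_{j+1}=\tau_j[t_{j+1},\infty)\,c(t_{j+1})/c(t_j)$.

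**Theorem 2.** *Let $c$ be positive and locally Lipschitz.*

(i) *If $c$ is nonincreasing and $\mu\in\mathscr D_{c(0)}$, there is exactly one prior guess $F_0$ for which the mean of the beta-Stacy prior with parameters $(c,F_0)$ has law $\mu$. The recursion above is well defined, and $F^{(n)}\to F_0$ weakly.*

(ii) *If $c$ is nondecreasing, the law of every almost surely finite mean of a beta-Stacy prior with precision $c$ belongs to $\mathscr D_{c(0)}$.*

*Remark 2.* Theorem 2 gives inclusions; we do not characterise the full set of attainable laws for a nonconstant $c$. The proofs also use the beta-Stacy form of (1), and do not cover the generalised gamma priors of Epifani et al. (2003).

## 4. Examples

### 4·1. *The posterior expected lifetime under censoring*

Take a Dirichlet prior, so that $c\equiv\theta$, and let $v_1<\cdots<v_k$ be the censored observations. Put $v_0=0$, $v_{k+1}=\infty$ and
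$$
V_j(z)=\exp\Big\{-\int_{[v_j,v_{j+1})}\log(s-z)\,\alpha(ds)\Big\},\qquad d_j=\alpha[v_j,\infty)+k-j .
$$
Alternating Lemma 1 and (7) gives the exact posterior transform
$$
E\{(M-z)^{-\theta-N}\}=\frac{1}{d_1\cdots d_k}\,V_0\frac{d}{dz}\Big[V_1\frac{d}{dz}\Big\{\cdots V_{k-1}\frac{d}{dz}V_k\Big\}\Big]. \tag{8}
$$

The analysis of the Kaplan–Meier data in § 5 of Epifani et al. (2003) has $\theta=1$, $N=8$ and $k=4$. There (8) is the eighth derivative of the ordinary Stieltjes transform of $M$, divided by $8!$. The law that they approximated is therefore given exactly by repeated integration and Stieltjes inversion. Expanding (8) at infinity gives the posterior expectation 9·89, in agreement with their Table 1.

### 4·2. *Eliciting a prior from the expected lifetime*

Suppose that an expert describes the expected lifetime by a gamma or lognormal law $\mu$, and is less confident about late ages than about early ones. The second opinion can be expressed by any positive, nonincreasing, locally Lipschitz $c$, such as $c(t)=\theta e^{-\lambda t}$.

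By Lemma 2 and Theorem 2, the two opinions are always compatible, and together they specify exactly one beta-Stacy prior. Since the same $\mu$ is attained for every such $c$, the law of the mean cannot identify the precision function as well as the prior guess.

## Appendix

### *Proofs*

*Proof of Lemma 1.* Under the hypothesis, the inner double integral in (1) over a subinterval $J'$ of $J$ equals $\int_{b'}^{b'+\alpha(J')}e^{-xu}du$. Here $b'$ is $b$ plus the $\alpha$-mass of the part of $J$ to the right of $J'$. The survival ratio over $J'$ is therefore $\mathrm{Be}\{b',\alpha(J')\}$, and ratios over disjoint subintervals are independent. These are the survival ratios of a Dirichlet process (Ferguson, 1974). Hence, given $M''$, the variable $M'$ is a Dirichlet mean with parameter $\alpha|_J+b\delta_{M''}$. Apply (3) and integrate over $M''$. □

*Proof of Proposition 1.* Divide $[r,t]$ into $n$ equal parts by points $r=t_0<\cdots<t_n=t$. Replace $c$ by $c(t_j)$ on $(t_{j-1},t_j]$, leave it unchanged elsewhere, and mark the resulting quantities with a superscript $n$.

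Since $\beta$ is bounded away from zero on $[r,t]$, the moments (2) converge uniformly over subintervals of $[r,t]$. By independence of the increments, the joint moments of the bounded variables $\int_s^tS^n(u)\,du/S^n(s)$ and $S^n(t)/S^n(s)$ converge uniformly in $s$. We have
$$
M_s=s+\int_s^t\frac{S(u)}{S(s)}\,du+\frac{S(t)}{S(s)}(M_t-t),
$$
where $M_t$ is independent of the ratios and its law is unaffected by the modification. Polynomial approximation therefore gives, for every bounded continuous $f$,
$$
\sup_{r\le s\le t}|Ef(M^n_s)-Ef(M_s)|\to0. \tag{A1}
$$

Put $G_j^n(z)=E\{(M^n_{t_j}-z)^{-\beta(t_j)}\}$ and $\kappa_j=\{c(t_j)-c(t_{j-1})\}\{1-F_0(t_{j-1})\}$. Lemma 1 gives
$$
W^n_{t_{j-1},t_j}(z)\,G^n_j(z)=E\{(M^n_{t_{j-1}}-z)^{-\beta(t_{j-1})-\kappa_j}\}. \tag{A2}
$$
For fixed $z$, the function $(m-z)^{-b}\log^2(m-z)$ is bounded for $m\ge r$ and $b$ in a compact subset of $(0,\infty)$. The right-hand side of (A2) is thus
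$$
G^n_{j-1}(z)-\kappa_jE\{(M^n_{t_{j-1}}-z)^{-\beta(t_{j-1})}\log(M^n_{t_{j-1}}-z)\}+O(n^{-2}).
$$
Multiply by $W^n_{r,t_{j-1}}(z)$ and sum over $j$. The function $s\mapsto W_{r,s}K_s\{1-F_0(s)\}$ is bounded and has only countably many discontinuities. Hence (A1) and dominated convergence give (5).

Finally, Frullani's integral and analytic continuation give
$$
\int_0^\infty\{(1+v\zeta)^{-b}-(1+v)^{-b}\}\frac{dv}v=-\log\zeta\qquad(b>0,\ \zeta\notin(-\infty,0]). \tag{A3}
$$
Taking $\zeta=1/(M_s-z)$ and using Fubini's theorem proves (6). □

The proof of Theorem 1 needs estimates for $G_s$ near the real axis that hold for arbitrary $F_0$. Fix a time at which $F_0<1$, and move the origin to that time. Choose $T\in(0,1]$ so small that $F_0(T)<1$, that $(0,T]$ contains no observation, and that
$$
a(T):=\{F_0(T)-F_0(0)\}\max_{[0,T]}c+\int_0^T|c'(s)|\,ds\le \tfrac18 .
$$
This is possible because $a(T)\to0$ as $T\downarrow0$.

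Let $b_*>0$ be a lower bound for $\beta$ on $[0,T]$. Let $\omega=e^{-i\vartheta}$, where $0<\vartheta\le\pi/4$ and $\vartheta\beta(T)\le\pi/8$. We work in the subset
$$
\Omega=\{z=x-y\omega:\ 0<x<T/2,\ y>0\}
$$
of the upper half-plane, and write $\|f\|_y^2=\int_0^{T/2}|f(x-y\omega)|^2dx$. Constants $C$ may change from line to line, but do not depend on $s,x,y,\rho$ or $\varepsilon$.

**Lemma A1.** *For $0\le s\le T$, $z=x-y\omega\in\Omega$, $\rho>0$ and $0<\varepsilon\le1$,*

(i) $G_s(z)\neq0$ *and* $0\le\arg G_s(z)\le\pi/4$;

(ii) $|G_s\{z-(1+y)\rho\omega\}|\le C\min(1,\rho^{-b_*})\,|G_s(z)|$;

(iii) $\|G_s'/G_s\|_y\le C\min(y^{-5/8},y^{-1})$;

(iv) $G_0(-\varepsilon)\le C\varepsilon^{-a(T)}$.

*Proof.* Put $b=\beta(T)$, and apply the discretisation of the previous proof to $[s,T]$. We claim that each $G^n_j$ has the form
$$
f(z)=\int(v-z)^{-a}(m-z)^{-b}\,\sigma(dv,dm), \tag{A4}
$$
where $0\le a\le a(T)$ and $\sigma$ is a positive measure on $\{t_j\le v\le m,\ m\ge T\}$. By analytic continuation it suffices to consider $z<0$. The claim holds for $j=n$ with $a=0$, and we proceed backwards.

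First, by (3), $W^n_{t_{j-1},t_j}$ is a mixture of functions $(u-z)^{-a'}$, where $t_{j-1}\le u\le t_j$ and $a'=\alpha^n(t_{j-1},t_j]$. Again by (3), $(u-z)^{-a'}(v-z)^{-a}$ is a mixture of functions $(v'-z)^{-a-a'}$ with $v'$ between $u$ and $v$. Thus multiplication by $W^n_{t_{j-1},t_j}$ preserves the form (A4) and increases $a$ by $a'$.

Next, for $f(z)=\int_0^\infty e^{\lambda z}H(\lambda)\,d\lambda$ with $H\ge0$, define $D^pf(z)=\int_0^\infty e^{\lambda z}\lambda^pH(\lambda)\,d\lambda$. This operation commutes with positive mixtures. By (A2), $G^n_{j-1}$ is a positive multiple of $D^{p}(W^n_{t_{j-1},t_j}G^n_j)$ with $p=-\kappa_j$. There are two cases.

If $p<0$, then $D^pf(z)=\Gamma(-p)^{-1}\int_0^\infty u^{-p-1}f(z-u)\,du$. This preserves (A4) with the same $a$ and $b$.

If $p>0$, write
$$
(v-z)^{-a}(m-z)^{-b}=E[\{m-B(m-v)-z\}^{-a-b}],\qquad B\sim\mathrm{Be}(a,b).
$$
The Lévy density of $-\log B$ is $e^{-ax}(1-e^{-bx})/\{x(1-e^{-x})\}$, which decreases in $a$. Hence $B$ has the law of $B'Z$, where $B'\sim\mathrm{Be}(a+p,b)$ and $Z\in[0,1]$ are independent; for $a=0$ take $B=Z=0$. Applying $D^p$ and integrating over $B'$ gives a positive multiple of
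$$
E[\{m-Z(m-v)-z\}^{-a-p}]\,(m-z)^{-b}.
$$
This is of the form (A4), with $a$ increased by $p$.

The total increase of $a$ over all steps is at most $a(T)$, which proves the claim.

Now let $f$ be as in (A4) and let $z\in\Omega$. We have $\arg(v-z)\in(-\pi,0)$ and $\arg(m-z)\in[-\vartheta,0]$. The integrand therefore has argument in $[0,\pi/4]$. So does $f(z)$, and
$$
\int|v-z|^{-a}|m-z|^{-b}\,d\sigma\le C|f(z)| .
$$
For $w=v$ or $w=m$, and $u>0$, elementary geometry gives
$$
y\sin\vartheta\le|w-z|\le w+1+y,\qquad |w-z+u\omega|\ge|w-z|\sin\vartheta .
$$
Consequently
$$
f(-1-y)\le C|f(z)|,\qquad |f(z-u\omega)|\le C|f(z)|,\qquad |f'(z)|\le C|f(z)|/y .
$$

Also $|m-z|\ge m-T/2\ge(1+m)/C$. Integration in $x$ shows that, for $y\le1$, the derivative of the integrand in (A4) has norm $\|\cdot\|_y$ at most $Cy^{-1/2-a}(1+v)^{-a}(1+m)^{-b}$. Hence $\|f'\|_y\le Cy^{-5/8}f(-1)$ for $y\le1$. Directly from (A4), $f(-\varepsilon)\le C\varepsilon^{-a(T)}f(-1)$.

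The constants do not depend on $n$. By (A1), $G^n_0\to G_s$ pointwise, and the convergence is locally uniform because these analytic functions are locally uniformly bounded. All the inequalities above therefore hold for $G_s$. Since $M_s\le M_T$,
$$
C|G_s(z)|\ge G_s(-1-y)\ge E\{(M_T+1+y)^{-\beta(s)}\}\ge C^{-1}(1+y)^{-\beta(s)} .
$$
Together with the trivial bounds $G_s(-1)\le1$ and $|G_s(z-u\omega)|\le(u\sin\vartheta)^{-\beta(s)}$, these inequalities give (i)–(iv). □

*Proof of Theorem 1.* Indices $1$ and $2$ distinguish the two processes. Let $t^*$ be the supremum of those $t\ge0$ such that, for all $0\leq s<t$, we have $F_1(s)=F_2(s)<1$ and $M^1_s$ and $M^2_s$ have the same law. If $t^*=\infty$ or $F_1(t^*-)=1$, there is nothing to prove.

Otherwise $M^1_{t^*-}$ and $M^2_{t^*-}$ have the same law. This is the hypothesis if $t^*=0$, and follows on letting $s\uparrow t^*$ if $t^*>0$. Move the origin to $t^*$.

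*Step 1: the atom at the origin.* The number $\beta_i(0)+\alpha_i\{0\}$ depends on $F_i$ only through $F_i(0-)$. Lemma 1 with $J=\{0\}$ therefore gives
$$
\varepsilon^{-\alpha_1\{0\}}G^1_0(-\varepsilon)=\varepsilon^{-\alpha_2\{0\}}G^2_0(-\varepsilon)\qquad(\varepsilon>0).
$$
We have $\log G^i_0(-\varepsilon)/\log\varepsilon\to0$ as $\varepsilon\downarrow0$. This is trivial if $F_i(0)=1$. Otherwise it follows from $G_0^i(-\varepsilon)\ge G_0^i(-1)$ and Lemma A1(iv), since $a(T)$ can be made arbitrarily small.

Hence $\alpha_1\{0\}=\alpha_2\{0\}$, so that $F_1(0)=F_2(0)$ and $G^1_0=G_0^2$. If $F_1(0)=1$ the proof is complete. Suppose not, and choose $T$, $b_*$ and $\omega$ so that Lemma A1 applies to both processes. We shall contradict the definition of $t^*$.

*Step 2: the phase of the transform.* Let $z\in\Omega$ and $0\leq t\le T/2$, and put $L^i_s=K^i_s/G^i_s$. By (5), the function $t\mapsto W^i_{0,t}(z)G^i_t(z)$ is Lipschitz. By Lemma A1(i), it is nonzero with argument in $[0,3\pi/8]$. Differentiating its logarithm and subtracting the two resulting equations gives
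$$
R_t(z):=\log G^1_t(z)-\log G^2_t(z)=\int_{(0,t]}\log(s-z)\,dA(s)+\phi_t(z), \tag{A5}
$$
where $A(s)=\alpha_1(0,s]-\alpha_2(0,s]$ and
$$
\phi_t=-\int_0^t\big[L^1_s\{1-F_1(s)\}-L_s^2\{1-F_2(s)\}\big]c'(s)\,ds . \tag{A6}
$$
Put $\eta=\min(3/8,b_*/2)$ and
$$
e(t)=\sup_{y>0}\,(1+y)^{-\eta}\|\phi_t\|_y .
$$

Let $x\in(0,t)$ be a continuity point of $A$, and let $y\downarrow0$. Both $G^i_t$ are analytic and positive at $x$, so $\operatorname{Im}R_t(x-y\omega)\to0$. The imaginary part of the integral in (A5) tends to $-\pi A(x)$. Thus $\operatorname{Im}\phi_t(x-y\omega)\to\pi A(x)$, and Fatou's lemma gives
$$
\pi\|A\|_{L^2(0,t)}\le e(t). \tag{A7}
$$

Integration by parts in (A5) yields
$$
R_t(z)=A(t)\log(t-z)+P_t(z),\qquad P_t(z)=\phi_t(z)-\int_0^t\frac{A(s)}{s-z}\,ds . \tag{A8}
$$
By Plancherel's theorem, the last integral has $L^2$ norm at most $2\pi\|A\|_{L^2(0,t)}$ on every horizontal line in the upper half-plane. Therefore
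$$
\|P_t\|_y\le 3(1+y)^\eta e(t). \tag{A9}
$$

*Step 3: the logarithmic estimate.* For $z=x-y\omega$, write $\Delta_\rho f(z)=f\{z-(1+y)\rho\omega\}-f(z)$. The bound in Lemma A1(iii) also holds for the function $1/(s-z)$. Integrating these bounds from $y$ to $y+(1+y)\rho$ gives
$$
\|\Delta_\rho\log G^i_s\|_y+\|\Delta_\rho\log(s-\cdot)\|_y\le C\rho^\eta\qquad(\rho>0). \tag{A10}
$$
Since $|A|\le1$, (A8) and (A10) imply $\|\Delta_\rho P_s\|_y\le C\rho^\eta$. Combining this with (A9) gives
$$
\|\Delta_\rho R_s\|_y\le C(1+y)^\eta\big[\,|A(s)|\rho^\eta+\min\{\rho^\eta,\ e(s)(1+\rho)^\eta\}\big]. \tag{A11}
$$

Apply (A3) with $\zeta=\omega/(M^i_s-z)$ and with $\zeta=\omega$, and subtract. This rotates the ray of integration in (6), and the substitution $v=(1+y)\rho$ gives
$$
L^i_s(z)=\int_0^\infty\Big[\exp\{\Delta_\rho\log G^i_s(z)\}-\{1+(1+y)\rho\omega\}^{-\beta_i(s)}\Big]\frac{d\rho}{\rho}. \tag{A12}
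$$
By Lemma A1(ii), the exponential has modulus at most $C\min(1,\rho^{-b_*})$. We shall use this together with the inequality $|e^p-e^q|\le\max(|e^p|,|e^q|)\,|p-q|$.

Split (A12) at $\rho=1$, and for $\rho<1$ compare both terms with one. Then (A10) gives
$$
\|L^i_s\|_y\le C\log(2+y)\le C(1+y)^\eta . \tag{A13}
$$
In particular, by (A6), $e$ is finite and Lipschitz, with $e(0)=0$.

Subtracting the two versions of (A12) gives
$$
\|L^1_s-L^2_s\|_y\le C\int_0^\infty\|\Delta_\rho R_s\|_y\min(1,\rho^{-b_*})\frac{d\rho}\rho+C|\beta_1(s)-\beta_2(s)| . \tag{A14}
$$
Now $F_1(s)-F_2(s)=A(s)/c(s)+\int_0^sA(u)c'(u)c(u)^{-2}du$. By (A7), both $|F_1(s)-F_2(s)|$ and $|\beta_1(s)-\beta_2(s)|$ are at most $C\{|A(s)|+e(s)\}$.

Insert (A11) in (A14), and split the integral at $\min\{1,e(s)^{1/\eta}\}$ and at one. Since $\eta<b_*$, we obtain
$$
\|L^1_s-L^2_s\|_y\le C(1+y)^\eta\big[\,|A(s)|+h\{e(s)\}\big], \tag{A15}
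$$
where $h(u)=u\log(2+1/u)$ and $h(0)=0$.

*Step 4: conclusion.* Equations (A6), (A13) and (A15) give the first inequality below. The second follows from the Cauchy–Schwarz inequality and (A7):
$$
e(t)\le C\int_0^t\big[\,|A(s)|+h\{e(s)\}\big]ds\le Ct^{1/2}e(t)+C\int_0^th\{e(s)\}\,ds .
$$
Choose $t_0\in(0,T/2]$ with $Ct_0^{1/2}\le1/2$. Then $e(t)\le2C\int_0^th\{e(s)\}ds$ on $[0,t_0]$. The function $h$ is increasing and $\int_0^1du/h(u)=\infty$, so Osgood's lemma gives $e=0$ on $[0,t_0]$.

By (A7) and right-continuity, $A=0$ and $F_1=F_2$ on $[0,t_0)$. By (A5), $G^1_t=G_t^2$ on $\Omega$ for $t<t_0$, and hence everywhere by analyticity. Thus $M_t^1$ and $M^2_t$ have the same law for $t<t_0$, contradicting the definition of $t^*$. □

*Proof of Proposition 2.* Let $S_n$ be the random survival function under $(c_n,F_n)$, and let $\mu_n$ be the law of its mean. Since $TS_n(T)\le\int_0^\infty S_n(t)\,dt$,
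$$
1-F_n(T)=E\{S_n(T)\}\le\delta_T:=\sup_n\int\min(1,x/T)\,\mu_n(dx).
$$
Tightness of $(\mu_n)$ gives $\delta_T\to0$ as $T\to\infty$. Thus $(F_n)$ is tight. Pass to a subsequence converging weakly to some $F_0$.

We first treat bounded horizons. Put $c_{n,p}=c_n\{F_n^{-1}(p)\}$. For $J=(r,t]$, the Lévy density (1) can be written as
$$
\frac1{1-e^{-x}}\int_{F_n(r)}^{F_n(t)}c_{n,p}\,e^{-x(1-p)c_{n,p}}\,dp . \tag{A16}
$$
For almost every $p$, $c_{n,p}\to c\{F_0^{-1}(p)\}$. The moments (2) therefore converge at continuity points of $F_0$ where $F_0<1$. At continuity points where $F_0=1$ we have $E\{S_n(t)\}\to0$. It follows that all moments of $\int_0^TS_n(t)\,dt$ converge, and so
$$
\int_0^TS_n(t)\,dt\to\int_0^TS(t)\,dt\quad\text{in law, for every }T<\infty. \tag{A17}
$$

It remains to control $Z_{n,T}=\int_T^\infty S_n(t)\,dt$. This vanishes if $F_n(T)=1$, so suppose that $F_n(T)<1$. Let $\theta$ bound all the $c_n$. From (A16) and the formula $\int_0^\infty(1-\cos ux)e^{-bx}dx=u^2/\{b(b^2+u^2)\}$, we obtain
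$$
|E\{S_n(T)^{iu}\}|\le\{1-F_n(T)\}^{u^2/(\theta^2+u^2)}\le\delta_T^{\,u^2/(\theta^2+u^2)} .
$$
Esseen's concentration inequality (Petrov, 1995, Ch. 1) bounds the probability of any interval of length $l$ by a constant times $l\int_0^{1/l}|\varphi(u)|\,du$, where $\varphi$ is the characteristic function. Hence the probability that $\log S_n(T)$ lies in an interval of given length tends to zero as $T\to\infty$, uniformly in $n$ and in the position of the interval.

Now $Z_{n,T}$ is the product of $S_n(T)$ and an independent nonnegative variable. Thus $\sup_n\mathrm{pr}(\varepsilon\le Z_{n,T}\le L)\to0$ as $T\to\infty$, whenever $0<\varepsilon<L<\infty$. Moreover $\mathrm{pr}(Z_{n,T}>L)\le\mu_n(L,\infty)$, which is uniformly small for large $L$. Therefore $Z_{n,T}\to0$ in probability, uniformly in $n$.

Together with (A17), this shows that the mean under $(c,F_0)$ is finite and has law $\mu$. By Theorem 1 there is only one such $F_0$, so the whole sequence converges. □

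*Proof of Lemma 2.* We use three results of Bondesson (1992, Theorems 3.1.5, 6.2.1 and 6.2.4). The class of generalised gamma convolutions is closed under weak limits. It is closed under multiplication by an independent gamma variable. If it contains the density $f$, then it contains the normalised version of $\lambda^{-p}f(\lambda)$ for every $p>0$ for which this function is integrable.

Let $\gamma_\theta$ be a gamma variable with shape $\theta$ and unit scale, independent of $X\geq0$. The Laplace transform of $\gamma_\theta X$ is $E\{(1+sX)^{-\theta}\}$. By (3), the law of $X$ is in $\mathscr D_\theta$ exactly when this transform equals $\exp\{-\int\log(1+sx)\tau(dx)\}$ for some $\tau$ of mass $\theta$.

That condition holds if and only if $\gamma_\theta X$ is a generalised gamma convolution. Indeed, the transform decays no faster than a multiple of $s^{-\theta}$, which forces $a=0$ and $U(0,\infty)\le\theta$, and any missing mass of $\tau$ can be placed at zero. The first two assertions follow.

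Now let $X$ have its law in $\mathscr D_\theta$. By (3), the density proportional to $\lambda^{\theta-1}E\{e^{-\lambda(X+1)}\}$ is a generalised gamma convolution. So is the density obtained on replacing $\theta$ by $\theta'$. Thus
$$
E\{(X+1+s)^{-\theta'}\}=C\exp\Big\{-as-\int\log(1+s/x)\,U(dx)\Big\}.
$$
The left-hand side is asymptotic to $s^{-\theta'}$ as $s\to\infty$. Hence $a=0$, $U$ has mass $\theta'$ and, by monotone convergence, $\log C=-\int\log x\,U(dx)$. By (3), $X+1$ has the law of the Dirichlet mean with parameter $U$.

A Dirichlet mean falls below $t$ with positive probability whenever its parameter charges $[0,t)$. Thus $U$ is concentrated on $[1,\infty)$, and a translation completes the proof. □

*Proof of Theorem 2.* Let $c_n=c(t_j)$ on $[t_j,t_{j+1})$, with $t_j$ as in § 3·3. Then $c_n\to c$ locally uniformly.

(i) Since $b_{j+1}\le\tau_j[t_{j+1},\infty)$, Lemma 2 gives $\mu_{j+1}\in\mathscr D_{b_{j+1}}$. Thus $\tau_{j+1}$ exists, and it is concentrated on $[t_{j+1},\infty)$ because $\mu_{j+1}$ is. By induction $b_j=c(t_j)\{1-F^{(n)}(t_j-)\}$, and $F^{(n)}$ is a probability distribution.

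Consider the prior with parameters $(c_n,F^{(n)})$. We claim that $M_{t_j-}$ has law $\mu_j$. At the last step of the recursion this is Lemma 1 with $b=0$. If it holds for $j+1$, then Lemma 1, step (c) and (3) give
$$
E\{(M_{t_j-}-z)^{-b_j}\}=\exp\Big\{-\int\log(s-z)\,\tau_j(ds)\Big\},
$$
so it holds for $j$. Hence the mean has law $\mu$ for every $n$. Since $c_n\le c(0)$, Proposition 2 gives the result.

(ii) First let $F_0$ have bounded support, and consider the prior with parameters $(c_n,F_0)$. We claim that, whenever $F_0(t_j-)<1$, the law of $M_{t_j-}$ is that of a Dirichlet mean with total mass $c(t_j)\{1-F_0(t_j-)\}$.

For the last such $j$ this is Lemma 1 with $b=0$. If it holds for $j+1$, Lemma 2 allows the total mass for $M_{t_{j+1}-}$ to be lowered to $c(t_j)\{1-F_0(t_{j+1}-)\}$. Lemma 1 then shows that the transform of $M_{t_j-}$ has the form (3), which proves the claim.

The law of the mean therefore belongs to $\mathscr D_{c(0)}$. By (A17) and closedness, the same holds under $(c,F_0)$.

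For general $F_0$, move the mass of $(T,\infty)$ to $T$. The mean of the resulting prior has the law of $\int_0^TS(t)\,dt$, which increases to $M$ as $T\to\infty$. A second use of closedness completes the proof. □

## References

Behme, A., Lindner, A. & Maejima, M. (2016). On the range of exponential functionals of Lévy processes. In *Séminaire de Probabilités XLVIII*, Lecture Notes in Mathematics **2168**, pp. 267–303. Cham: Springer.

Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, Lecture Notes in Statistics **76**. New York: Springer.

Cifarelli, D. M. & Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* **18**, 429–42. Correction (1994) **22**, 1633–4.

Diaconis, P. & Kemperman, J. (1996). Some new tools for Dirichlet priors. In *Bayesian Statistics 5*, pp. 97–106. Oxford: Oxford University Press.

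Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Prob.* **2**, 183–201.

Dolera, E. & Favaro, S. (2026). On the mean and variance of the Pitman–Yor process: Cifarelli–Regazzini-type identities and inversion formulas. arXiv:2608.10215.

Epifani, I., Lijoi, A. & Prünster, I. (2003). Exponential functionals and means of neutral-to-the-right priors. *Biometrika* **90**, 791–808.

Feigin, P. D. & Tweedie, R. L. (1989). Linear functionals and Markov chains associated with Dirichlet processes. *Math. Proc. Camb. Phil. Soc.* **105**, 579–85.

Ferguson, T. S. (1974). Prior distributions on spaces of probability measures. *Ann. Statist.* **2**, 615–29.

Gaffi, F., Lijoi, A. & Prünster, I. (2025). Random probability measures with fixed mean distributions. *Ann. Appl. Prob.* **35**.

James, L. F., Roynette, B. & Yor, M. (2008). Generalized gamma convolutions, Dirichlet means, Thorin measures, with explicit examples. *Prob. Surveys* **5**, 346–415.

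Kerov, S. (1998). Interlacing measures. In *Kirillov's Seminar on Representation Theory*, pp. 35–83. Providence, RI: American Mathematical Society.

Lijoi, A. & Regazzini, E. (2004). Means of a Dirichlet process and multiple hypergeometric functions. *Ann. Prob.* **32**, 1469–95.

Minchev, M. & Savov, M. (2025). Recent developments in exponential functionals of Lévy processes. arXiv:2510.19114.

Patie, P. & Savov, M. (2018). Bernstein-gamma functions and exponential functionals of Lévy processes. *Electron. J. Prob.* **23**, paper 75.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford: Clarendon Press.

Salminen, P. & Vostrikova, L. (2018). On exponential functionals of processes with independent increments. *Theory Prob. Applic.* **63**, 267–91.

Walker, S. & Muliere, P. (1997). Beta-Stacy processes and a generalization of the Pólya-urn scheme. *Ann. Statist.* **25**, 1762–80.

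Yudovich, V. I. (1963). Non-stationary flow of an ideal incompressible liquid. *USSR Comput. Math. Math. Phys.* **3**, 1407–56.
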